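# No Algorithm Computes the Capacity Region of the Strongly Asynchronous Massive Access Channel to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Strongly Asynchronous Slotted Massive Access Channel (SAS-MAC) of Shahi, Tuninetti and Devroye, each of $2^{n\nu}$ users sends one of $2^{nR}$ messages in one of $2^{n\alpha}$ blocks, and the receiver must decode them all. We show that computable inner and outer bounds on its capacity region cannot meet in general. Fix any rational ratio $R/\nu<1$. No algorithm, given a finite memoryless channel and $\alpha$, finds the largest achievable $\nu$ to within a fixed number of bits. This holds for identical users, for positive rational transition probabilities, and in the collision-free regime $\nu<\alpha/2$. The alphabets are finite but not bounded in advance. The same conclusion holds for the bee-identification capacity. We also show that if $\nu<\alpha/2$, some input cannot be confused with silence, and $\nu-R$ exceeds an explicit constant of the channel, then the threshold for $R+\nu$ is the zero-error capacity.

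## I. Introduction

An access point that serves a very large population of sensors must work out when each device transmitted, which device it was, and what it said. Shahi, Tuninetti and Devroye [1] modeled this task by the SAS-MAC. The numbers of messages, blocks and users grow exponentially in the blocklength, with exponents $R$, $\alpha$ and $\nu$, and a mistake about a single user counts as an error. They gave inner and outer bounds on the achievable triplets, mainly for $\nu<\alpha/2$, where collisions have vanishing probability.

We ask how far such bounds can be improved. The simplest case is that of identical users who do not collide, which is described by one point-to-point channel. Even there, no computable bounds stay within a constant gap of each other on all channels. The obstruction comes from the global error criterion. When there are many more users than messages, the receiver will exchange some two users unless most codewords satisfy a minimum distance constraint. Such a constraint can encode the halting problem.

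### A. Past work

Strong asynchronism for one user was studied by Tchamkerten, Chandar and Wornell [2]. The model with exponentially many users and a global error criterion is from [1]. With one message per user and known active blocks, it becomes the bee-identification problem of Tandon, Tan and Varshney [3], whose bounds were improved by Tamir and Merhav [4]. For the binary symmetric channel with a fraction of the bees absent, the capacity is expressed through the reliability function in [5]. To our knowledge, the computability of the SAS-MAC region and of the bee-identification capacity has not been settled before.

Capacity is known to be uncomputable for channels with memory [6], [7], and solvability of network coding is undecidable [8]. The negative results for memoryless channels in [9] take as input programs for real transition probabilities, whereas our channels are explicit rational matrices. Two recent preprints prove uncomputability for quantum capacity [10] and for Gaussian networks [11].

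Like [10], we start from the undecidability of subgroup tests, proved by Bowen, Chapman, Lubotzky and Vidick [12], [13] by strengthening $\mathrm{MIP}^*=\mathrm{RE}$ [14]. We also borrow the negatively correlated dictatorship test [15], the theorem of Friedgut, Kalai and Naor [16], and the decomposition of identification errors into cycles [1], [3].

### B. Contribution

- We give an achievability bound and a strong converse that relate the SAS-MAC with identical users to codes with a minimum distance (Theorems 2 and 3).
- We find the exact threshold for $R+\nu$ when $\nu<\alpha/2$, $\nu-R$ is large, and some input cannot be confused with silence (Theorem 4).
- From a Turing machine we construct a channel and an arbitrarily large square of pairs $(R,\nu)$, with a corner on any prescribed rational ray $R/\nu<1$. The square lies inside the capacity region if the machine halts, and outside it otherwise (Theorem 5). This is the main result.
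- We deduce that no computable sequence of outer bounds comes within a constant gap of capacity on all channels, for either the SAS-MAC or bee identification (Corollary 1).

### C. Paper organization

Section II treats an auxiliary packing problem. Section III defines the SAS-MAC, Section IV contains the main results, and Section V concludes. The lemma behind Section II is proved in the Appendix.

### D. Notation

Logarithms are to base 2, $[k]:=\{1,\dots,k\}$, and $h(\cdot)$ is the binary entropy function. A map on letters acts on words letter by letter. A real function of two letters is extended to words by summation, as in $\rho(u,u')=\sum_t\rho(u_t,u'_t)$. Turing machines are run on the empty input.

## II. A Packing Problem

### A. Notation

For $q\ge2$, let $\tau(q)$ be the largest $\tau\in\{1/2,1/3,\dots\}$ with $h(\tau)+\tau\log q\le1$. A Hamming ball of radius $\tau(q)n$ in $[q]^n$ has at most $2^n$ words. By greedy selection, any set of $N$ words therefore contains $N2^{-n}$ or more words at pairwise Hamming distance at least $\tau(q)n$. We call this *thinning* the set.

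### B. Problem Formulation

A *distance* on a finite set $\Sigma$ is a symmetric function $\rho:\Sigma^2\to\{0,1,2,\dots\}$ that vanishes exactly on the diagonal. No triangle inequality is required. A set $U\subseteq\Sigma^n$ is a *$\Delta$-packing* if $\rho(u,u')\ge\Delta n$ for all distinct $u,u'\in U$. We want to know how large a packing can be.

### C. Undecidability of the packing rate

**Theorem 1.** *Given a Turing machine $\mathsf T$ and an integer $g\ge1$, one can compute a finite set $\Sigma$, a distance $\rho$, and positive integers $r,\Delta$ such that:*

*(a) If $\mathsf T$ halts, then for all large $n$ there is a $(\Delta+1)$-packing with $2^{(r+g)n}$ words.*

*(b) If $\mathsf T$ does not halt, then for every $n$ every $\Delta$-packing has fewer than $3\cdot2^{rn}$ words.*

We use the following lemma, which is proved in the Appendix.

**Lemma 1.** *Given $\mathsf T$, one can compute an integer $d\ge1$, a finite set $\mathcal Z$, a map $\pi:\mathcal Z\to\{\pm1\}^d$, a symmetric function $\varphi:\mathcal Z^2\to\mathbb Z$, and a rational $\varepsilon>0$ such that:*

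*(a) If $\mathsf T$ halts, then for all large $n$ there is $C\subseteq\mathcal Z^n$ with $|\pi(C)|=|C|\ge2^{dn-1}$ and $\varphi(z,z')\ge n$ for all $z,z'\in C$, equal or not.*

*(b) If $\mathsf T$ does not halt, then for every $n$ and all $C_1,C_2,C_3\subseteq\mathcal Z^n$ with $|\pi(C_j)|\ge2^{(d-\varepsilon)n}$, there are $j<j'$, $z\in C_j$ and $z'\in C_{j'}$ with $\varphi(z,z')\le-n$.*

Part (b) needs three dense sets. We attach a tag to each word in such a way that every large packing supplies them. Let $\Phi:=\max\{1,\max|\varphi|\}$, and put
$$H:=12\Phi^2,\qquad q:=2^{2(g+3)(H+\Phi)},\qquad k:=\max\{2,\lceil 8\log q/\varepsilon\rceil\},$$
$$r:=kd,\qquad \Delta:=kH,\qquad \Sigma:=[q]\times\mathcal Z^k .$$
For distinct letters define
$$
\rho\big((s,z),(s',z')\big):=
\begin{cases}
kH+\varphi(z,z'), & s\ne s',\\
\lceil(\Delta+1)/\tau(2^r)\rceil, & s=s',\ \pi(z)\ne\pi(z'),\\
1, & s=s',\ \pi(z)=\pi(z').
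\end{cases}\tag{1}
$$
The first value lies between $1$ and $k(H+\Phi)$. A word of $\Sigma^n$ consists of a *tag* $s\in[q]^n$ and a *body* $z\in\mathcal Z^{kn}$. We call $\pi(z)$ its *projection*, and regard it as a word of length $n$ over an alphabet of size $2^r$.

### D. Lower bound when the machine halts

Let $a:=1/(2(H+\Phi))$. At most $2^nq^{(1-a)n}$ tags agree with a given tag in more than $an$ positions. So we can choose $q^{an}2^{-n}=2^{(g+2)n}$ tags, any two of which agree in at most $an$ positions.

Take $C\subseteq\mathcal Z^{kn}$ from Lemma 1(a) and thin its projections. At least $2^{rn-1-n}$ bodies remain. Pairing every chosen tag with every remaining body gives at least $2^{(r+g)n}$ words.

Two of these words with the same tag are at distance at least $(\Delta+1)n$, by the second line of (1). For two words with different tags, we discard the positions where the tags agree. The distance is then at least
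$$knH+\varphi(z,z')-ank(H+\Phi)\ \ge\ knH+kn/2\ \ge\ (\Delta+1)n .$$
This proves part (a).

### E. Upper bound when the machine does not halt

Suppose that $U$ is a $\Delta$-packing with $|U|\ge3\cdot2^{rn}$. Two words with the same tag and projection are at distance at most $n<\Delta n$. Hence a word of $U$ is determined by its tag and projection.

Projections that occur at most twice account for at most $2\cdot2^{rn}$ words, and each projection occurs at most $q^n$ times. So at least $2^{rn}q^{-n}$ projections occur three times or more. By the pigeonhole principle there are distinct tags $s^1,s^2,s^3$ and a set $\mathcal D$ of at least $2^{rn}q^{-4n}$ projections, each of which occurs in $U$ with all three tags.

Suppose that two of these tags agree in $i$ positions. Comparing two words that have these tags and a common projection gives
$$knH\le i+(n-i)k(H+\Phi),$$
so $i\le n\Phi/H$. Let $J$ be the set of positions where some two of the three tags agree. Then $|J|\le n/(4\Phi)$.

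Keep only the members of $\mathcal D$ with the most common restriction to $J$. Put $n':=k(n-|J|)\ge3kn/4$. The number of members kept is at least
$$2^{dn'}q^{-4n}\ge2^{(d-\varepsilon)n'}.$$
To form $C_j\subseteq\mathcal Z^{n'}$, take the words of $U$ with tag $s^j$ and a kept projection, and restrict their bodies to the complement of $J$.

Lemma 1(b) gives two words of $U$ with different tags whose bodies have $\varphi\le-n'$ outside $J$. Outside $J$ the first line of (1) applies. On $J$ their projections agree, so each position contributes at most $k(H+\Phi)$. Their distance is therefore at most
$$knH-n'+k|J|\Phi\le knH-kn/2<\Delta n .$$
This contradiction proves part (b). ∎

## III. SAS-MAC Problem

### A. Special Notation

For a channel $Q$ from a finite set $\mathcal X$ to a finite set $\mathcal Y$, define
$$d_{\rm B}(x,x'):=-\log\sum_y\sqrt{Q(y|x)Q(y|x')},\qquad d_{\rm O}(x,x'):=-\log\sum_y\min\{Q(y|x),Q(y|x')\}.$$
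Both may be infinite. We call the second sum the *overlap* of the two distributions. The overlap of two product distributions is at least the product of the overlaps. For $\Delta>0$, let $N_n(\Delta)$ be the largest size of a subset of $\mathcal X^n$ in which distinct words satisfy $d_{\rm O}\ge\Delta n$.

### B. SAS-MAC Problem Formulation

We use the model of [1] with identical users, with exponents measured in bits. There are $K=\lceil2^{n\nu}\rceil$ users, $M=\lceil2^{nR}\rceil$ messages per user, and $A=\lceil2^{n\alpha}\rceil$ blocks of $n$ channel uses.

User $i$ has codewords $x_i(1),\dots,x_i(M)\in\mathcal X^n$. It draws a message $m_i$ and a block $t_i$, and all draws are uniform and independent. It sends $x_i(m_i)$ in block $t_i$ and the idle symbol $\star\in\mathcal X$ elsewhere.

The channel is memoryless. If one user sends $x$ and the others are idle, the output has law $Q(\cdot|x)$. If all are idle, it has law $Q(\cdot|\star)$. Our results hold for every choice of the law under collisions.

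The error probability $P_e^{(n)}$ is the probability that the receiver fails to output the whole list $(t_i,m_i)_{i\in[K]}$. A triplet $(R,\alpha,\nu)$ is *achievable* if some sequence of codes has $P_e^{(n)}\to0$. The capacity region is the closure of the set of achievable triplets.

## IV. Main Results for SAS-MAC

We first prove an inner and an outer bound for an arbitrary channel. We then apply them to zero-error codes and to the packings of Theorem 1.

### A. Achievability from a packing

**Theorem 2.** *Let $\alpha>2\nu$. Suppose that for all large $n$ there is $U\subseteq\mathcal X^n$ with $|U|\ge2KM$, and put*
$$p:=\max_{u\in U}\sum_{u'\in U\setminus\{u\}}2^{-d_{\rm B}(u,u')}.$$
*If*
$$p\to0,\qquad \frac KM\,p^2\to0,\qquad A\sum_{u\in U}2^{-d_{\rm B}(u,\star^n)}\to0,\tag{2}$$
*then $(R,\alpha,\nu)$ is achievable.*

*Proof.* A collision has probability at most $K^2/A\to0$. We condition on the messages and on a choice of distinct blocks.

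*Codebook generation.* Draw the $KM$ codewords from $U$ uniformly without replacement.

*Probability of error analysis.* The decoder has two stages.

**Synchronization step.** Declare a block active if its output is at least as likely under some $u\in U$ as under $\star^n$. By the Bhattacharyya bound, the probability that some block is misclassified is at most the last expression in (2).

**Decoding stage.** Apply maximum likelihood decoding to the active blocks. It suffices to bound the error of this stage when it is given the true active blocks.

A competing hypothesis permutes the users among these blocks and may change their messages. Its likelihood ratio against the truth factors over the cycles of the permutation. An error therefore requires a cycle that differs from the truth and has ratio at least one.

Such a cycle consists of distinct users $i_1,\dots,i_\ell$ and messages $m'_1,\dots,m'_\ell$, where the block of $i_v$ is explained by $x_{i_{v+1}}(m'_{v+1})$ and indices are modulo $\ell$. For a fixed codebook, its ratio is at least one with probability at most
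$$\prod_{v=1}^{\ell}2^{-d_{\rm B}\left(x_{i_v}(m_{i_v}),\,x_{i_{v+1}}(m'_{v+1})\right)}.\tag{3}$$

Fix the set of indices at which the message is changed, and let $j$ be its size. There are at most $K^\ell M^j$ such cycles. Each involves $\ell+j$ distinct codewords, which take any given distinct values with probability at most $(2/|U|)^{\ell+j}$.

If $j\ge1$, the pairs in (3) form $j$ disjoint paths on these codewords. The sum of (3) over all values of the codewords is then at most $|U|^jp^\ell$. The expected contribution is at most
$$K^\ell M^j(2/|U|)^{\ell+j}|U|^jp^\ell\le(4KMp/|U|)^\ell\le(2p)^\ell ,$$
and there are at most $2^\ell$ sets of indices.

If $j=0$, then $\ell\ge2$ and the pairs form one cycle. Bounding one factor by $p$ shows that the sum of (3) is at most $|U|p^\ell$. The expected contribution is at most $|U|(2Kp/|U|)^\ell$.

For $p\le1/8$, summing over $\ell$ bounds the average error of this stage by $8p+4(K/M)p^2$. This tends to zero, so good deterministic codebooks exist. ∎

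### B. Converse on the capacity region

**Theorem 3.** *Let $\Delta>0$, $\alpha>\nu$ and $\nu-R>2\Delta$. If $N_n(\Delta)\le KM/2$ for all large $n$, then every sequence of codes has $P_e^{(n)}\to1$.*

*Proof.* Form a graph on the $KM$ pairs $(i,m)$ by joining two pairs when their codewords satisfy $d_{\rm O}<\Delta n$. In particular, pairs with equal codewords are joined. Fix a maximal matching. Its unmatched vertices are independent, so there are at most $N_n(\Delta)$ of them. Hence the matching has at least $KM/4$ edges.

Call a matching edge *live* if $(i,m_i)$ is one of its endpoints for each user $i$ appearing in it. An edge is live with probability at least $M^{-2}$. Two edges with a common user cannot both be live, and edges without a common user are live independently. So the number of live edges has mean at least $K/(4M)\to\infty$ and variance at most its mean.

Call a live edge *clean* if each of its users is alone in its block. Given the messages, a live edge fails to be clean with probability at most $2K/A\to0$. By the Chebyshev and Markov inequalities, there are at least $K/(16M)$ clean edges with probability tending to one.

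Now reveal to the receiver the clean edges and all messages and blocks, except for one bit per clean edge:

- If the edge belongs to one user, hide which of its two messages was sent.
- If it belongs to two users, hide which of them occupies which of their two blocks.

Flipping these bits does not change the set of clean edges. Given the revealed information, the bits are thus independent and uniform, and they affect disjoint sets of blocks.

Each bit affects at most two blocks, so its two output distributions have overlap at least $2^{-2\Delta n}$. The best guess of the bit is wrong with probability equal to half the overlap. Therefore
$$1-P_e^{(n)}\le o(1)+\exp\left(-\frac{K}{32M}\,2^{-2\Delta n}\right)\to0 .\qquad∎$$

### C. Many users with few messages

Let $C_0(Q)$ be the zero-error capacity of $Q$. Let $\Delta_Q$ be the largest finite value of $d_{\rm O}$ on pairs of letters.

**Theorem 4.** *Suppose that some input $x_0$ satisfies $d_{\rm O}(x_0,\star)=\infty$. Let $\alpha>2\nu$ and $\nu-R>2\Delta_Q$. If $R+\nu<C_0(Q)$, then $(R,\alpha,\nu)$ is achievable. If $R+\nu>C_0(Q)$, then every sequence of codes has $P_e^{(n)}\to1$.*

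*Proof.* For achievability, prefix $x_0$ to a largest zero-error code of length $n-1$ and apply Theorem 2. All three expressions in (2) are zero.

For the converse, choose $\Delta$ with $\Delta_Q<\Delta<(\nu-R)/2$. Two words with $d_{\rm O}\ge\Delta n$ must have $d_{\rm O}=\infty$. Hence $N_n(\Delta)\le2^{nC_0(Q)}$, and Theorem 3 applies. ∎

**Example 1.** Take two disjoint copies of the pentagon channel, which maps $x\in\mathbb Z_5$ to $x$ or $x+1$ with equal probability. Add an idle symbol with its own output. Here $\Delta_Q=1$, and $C_0=\log(1+2\sqrt5)\approx2.452$ by Lovász's theorem [17]. For $R=0$ and $\alpha>2\nu$, this is the exact threshold for $\nu$. The ordinary capacity is $\log6\approx2.585$.

**Remark 1.** The example also shows that the region in [1, Th. 2], as stated in the July 2018 version, is too large. Replace the output by a uniform symbol with probability $\eta$. The receiver could add this noise itself, so $(R,\alpha,\nu)=(0,6,2.5)$ remains unachievable. Yet for the capacity-achieving input and $\lambda=1/2$, both divergences in that theorem tend to infinity as $\eta\to0$, and the mutual information tends to $\log6$. The proof there applies a random coding theorem to superblock codewords that are not pairwise independent. We do not use that theorem.

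### D. Uncomputability of the capacity region

**Theorem 5.** *Given a Turing machine $\mathsf T$, a rational $\theta\in[0,1)$ and an integer $B\ge1$, one can compute a finite channel $Q$ with positive rational transition probabilities, and rationals $\bar\nu>0$, $\bar R=\theta\bar\nu$ and $\alpha>2(\bar\nu+B)$, such that:*

*(a) If $\mathsf T$ halts, then $(R,\alpha,\nu)$ is achievable for every $(R,\nu)$ in the square $[\bar R,\bar R+B]\times[\bar\nu,\bar\nu+B]$.*

*(b) If $\mathsf T$ does not halt, consider any triplet $(R,\alpha',\nu)$ with*
$$\nu+R\ge\bar\nu+\bar R,\qquad \nu-R\ge\bar\nu-\bar R-B,\qquad \alpha'>\nu .$$
*It lies outside the capacity region, and every sequence of codes for it has $P_e^{(n)}\to1$. This includes all the triplets in (a).*

*Proof.* Take $\Sigma,\rho,r,\Delta$ from Theorem 1 with $g:=2B+4$. Put
$$\Lambda:=\max\{\lceil\log|\Sigma|\rceil+1,\ 2(r+g+1)\},\qquad \kappa:=\frac{1-\theta}{1+\theta}.$$
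Let $S$ be the least integer with $\kappa S>2\Lambda\Delta+B$. Set $\bar\nu:=S/(1+\theta)$ and $\alpha:=3(S+B)$. Then
$$\bar\nu+\bar R=S,\qquad 2\Lambda\Delta+B<\bar\nu-\bar R\le2\Lambda\Delta+B+1.\tag{4}$$

*Channel construction.* Let $l:=S-r-2$, which is positive, and let
$$\mathcal X:=([2^l]\times\Sigma)\cup\{\star\}.$$
Call the first component of a letter its *label*, and give $\star$ a label of its own. Put $\tau:=\tau(2^l)$, and choose an integer $D$ with
$$\tau(D-1)\ge\log|\mathcal X|+\Lambda(\Delta+1)+\alpha.\tag{5}$$

For distinct $x,x'$ with the same label and second components $u,u'$, let $G(x,x'):=2^{-\Lambda\rho(u,u')}$. For $x,x'$ with different labels, let $G(x,x'):=2^{-D}$. The choices of $\Lambda$ and $D$ give $\sum_{x'\ne x}G(x,x')\le1$.

Let $\mathcal Y$ consist of the subsets of $\mathcal X$ of size one or two. On input $x$, the channel $Q_0$ outputs $\{x,x'\}$ with probability $G(x,x')$, and $\{x\}$ with the remaining probability. Distinct inputs $x,x'$ share only the output $\{x,x'\}$.

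Let $Q$ use $Q_0$ with probability $1-\eta$ and output a uniform symbol with probability $\eta$, where $\eta:=(\min G/3)^2$. The overlap of two distinct rows of $Q$ is at least $G$. Their Bhattacharyya coefficient is at most $G+2\sqrt\eta+\eta\le2G$. Thus, for distinct letters,
$$d_{\rm O}\le-\log G,\qquad d_{\rm B}\ge-\log G-1.\tag{6}$$

*The machine halts.* Thin $[2^l]^n$ to obtain at least $2^{(l-1)n}$ label sequences. Let $U$ be their product with the packing of Theorem 1(a). Then $|U|\ge2^{(S+2B+1)n}$, which is at least $2KM$ on the square for large $n$.

We bound $p$ by treating equal and different label sequences separately. By (5), (6) and the choice of $\Lambda$,
$$p\le2^{(r+g)n}2^{-(\Lambda(\Delta+1)-1)n}+|\mathcal X|^n2^{-\tau(D-1)n}\le2\cdot2^{-\Lambda(\Delta+1/2)n}.$$
On the square, (4) gives $\nu-R\le2\Lambda\Delta+2B+1<2\Lambda\Delta+\Lambda$. Hence $(K/M)p^2\to0$. The last expression in (2) is at most $A|\mathcal X|^n2^{-(D-1)n}$, which tends to zero by (5). Theorem 2 gives (a).

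*The machine does not halt.* Consider a set of words with pairwise $d_{\rm O}\ge\Lambda\Delta n$. Split it into at most $(2^l+1)^n$ groups according to the label sequence. In each group, drop the labels and replace $\star$ by a fixed letter of $\Sigma$. By (6), this maps the group injectively onto a $\Delta$-packing. Theorem 1(b) gives
$$N_n(\Lambda\Delta)\le3\cdot2^{(r+l+1)n}=3\cdot2^{(S-1)n}.$$
Theorem 3 therefore applies on the open set defined by $R+\nu>S-1$, $\nu-R>2\Lambda\Delta$ and $\alpha'>\nu$. By (4), this set contains every triplet in (b). ∎

Define
$$\nu^*(Q,\alpha,\theta):=\sup\{\nu<\alpha/2:\ (\theta\nu,\alpha,\nu)\text{ is achievable}\},$$
with $\sup\emptyset:=0$. In bee identification, $\lceil2^{n\nu}\rceil$ codewords are uniformly permuted and each is sent through $Q$. Let $C_{\rm bee}(Q)$ be the supremum of the $\nu$ for which the permutation can be recovered with vanishing error probability.

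**Corollary 1.** *Fix a rational $\theta\in[0,1)$ and a constant $c\ge0$. Consider algorithms whose input is a finite channel $Q$ with positive rational entries and a rational $\alpha>0$.*

1. *No algorithm always lists rational upper bounds on $\nu^*(Q,\alpha,\theta)$ whose infimum is at most $\nu^*(Q,\alpha,\theta)+c$.*
2. *No algorithm always approximates $\nu^*(Q,\alpha,\theta)$ to within $c$.*
3. *Both statements also hold for $C_{\rm bee}(Q)$.*

*Proof.* Apply Theorem 5 with $B>c$. Then $\nu^*\ge\bar\nu+B$ if $\mathsf T$ halts, and $\nu^*\le\bar\nu$ otherwise. A list as in part 1 would contain a number below $\bar\nu+B$ exactly when $\mathsf T$ does not halt. Running the listing algorithm alongside $\mathsf T$ would decide the halting problem. Part 2 follows from part 1 with $2c$ in place of $c$.

For part 3, take $\theta=0$. Bee identification is the case $M=1$, conditioned on no collision, with the active blocks known. The decoding stage of Theorem 2 solves this problem. The proof of Theorem 3 also applies, because it reveals the active blocks. So $C_{\rm bee}$ has the same gap. ∎

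**Remark 2.** For $\theta=0$, Theorem 5 has a stronger reading at fixed $\alpha$ and $\nu=\bar\nu$. No algorithm distinguishes systems in which every user can send $B$ bits per symbol of its block from systems in which the receiver cannot even assign the users to their blocks.

## V. Discussion and Conclusion

The inner and outer bounds of [1] cannot be replaced by a general formula that can be evaluated numerically, even if a constant gap is allowed. Nor can they be replaced by a computable hierarchy of outer bounds that converges to capacity. Both limits already apply to identical users without collisions.

The result has three restrictions. The alphabets depend on the machine and are very large, so it says nothing about a particular channel such as the binary symmetric channel. The gap in $\nu$ is additive, and is small relative to $\nu$ itself. Finally, the converse needs $R<\nu$, since it relies on about $K/M$ close pairs being transmitted together. We do not know whether $\nu^*$ can be computed to within every multiplicative factor greater than one.

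## Appendix: Proof of Lemma 1

### A. Results used

An *action* $\sigma$ of a free group on $[n]$ is a homomorphism $w\mapsto\sigma_w$ into the permutations of $[n]$. Given a finite set $W$ of group elements and a function $\lambda:2^W\to[0,1]$, define
$$\mathrm{loss}(\sigma):=\frac1n\sum_{t=1}^n\lambda\big(\{w\in W:\sigma_w(t)=t\}\big).$$

**Fact 1** ([12, Ths. 7.3 and 7.4] with [13, Th. 2.31]). *Given $\mathsf T$, one can compute a finite set of free generators, a finite set $W$, a rational-valued $\lambda$, and a rational $\gamma>0$ with the following property. If $\mathsf T$ halts, some action on a finite set has loss $0$. Otherwise every action on a finite set has loss at least $\gamma$.*

In the language of [12], $\lambda$ is the probability that a random challenge rejects.

**Fact 2** ([16]; see also [18]). *There is an absolute positive integer $c_1$ with the following property. If $f:\{\pm1\}^N\to\{\pm1\}$ has Fourier weight $\omega$ outside degree one, then $f$ differs from some function $\pm x_i$ on at most a fraction $c_1\omega$ of the inputs.*

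**Fact 3.** *If $E\subseteq\{\pm1\}^N$ has density $\mu>0$, the mean Hamming distance from a uniform point to $E$ is at most $\sqrt{(N/2)\ln(1/\mu)}$.*

Fact 3 follows by applying McDiarmid's inequality [19] to the distance from $E$.

### B. Construction

Enlarge $W$ so that it contains the identity $e$, the generators, their inverses, and all prefixes of its reduced words. The function $\lambda$ ignores the added words. Write $W=\{w_1,\dots,w_m\}$ with $w_1=e$.

For an integer $d>m$ to be fixed below, let
$$\mathcal Z:=\{\pm1\}^{[d]\times W}.$$
A letter $z$ has entries $z^{a,w}$ and columns $z^{\cdot,w}$. Put
$$\pi(z):=z^{\cdot,e},\qquad \mathrm{Fix}(z):=\{w\in W: z^{\cdot,w}=\pm z^{\cdot,e}\}.$$

Let $\beta:=md+1$, and define weights $c_{a,w_k}:=\beta^m+a\beta^{k-1}$. Set
$$\psi_0(z,z'):=\sum_{a,w}c_{a,w}\big(z^{a,e}z'^{a,e}-z^{a,w}z'^{a,w}\big),$$
$$\psi'(z,z'):=\sum_{a=1}^m\ \sum_{b=a+1}^d\ \sum_{v\in W:\,w_av\in W}\big(z^{a,w_a}z'^{b,e}-z^{a,w_av}z'^{b,v}\big),$$
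and $\psi_1(z,z'):=\psi'(z,z')+\psi'(z',z)$. The function $\psi_0$ will force each sequence $z^{a,w}$ to be close to a signed permutation of $z^{a,e}$. The function $\psi_1$ will force these permutations to be close to an action.

For a function $\psi$ on pairs of letters, write $\|\psi\|:=\max\{1,\max|\psi|\}$. Define
$$c_0:=4c_1+2,\qquad C_*:=3c_0+(m+2)(1+12c_0\|\psi_0\|),$$
$$\varphi_0(z,z'):=8C_*\|\psi_1\|\,\psi_0(z,z')+\psi_1(z,z')-\lambda(\mathrm{Fix}(z))-\lambda(\mathrm{Fix}(z')),$$
$$\delta:=32m2^{-d},\qquad\delta_1:=(1+4\|\varphi_0\|)\delta,\qquad\delta_2:=(1+4\|\varphi_0\|)\delta_1 .$$

For fixed $m$, the norm $\|\varphi_0\|$ is bounded by a polynomial in $d$. A search therefore finds $d>m$ with
$$11dm\delta_2<\gamma.\tag{7}$$
Fix this $d$ and put $\varepsilon:=\delta^2/d$. Finally let $\varphi:=N(\varphi_0+3\delta/4)$, where the integer $N\ge4/\delta$ clears all denominators.

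### C. Proof of Lemma 1(a)

Take an action with loss zero on $n_0$ points. Disjoint copies of it, padded with fixed points, give an action $\sigma$ on $[n]$ with loss at most $n_0/n$.

For $x\in\{\pm1\}^{[d]\times[n]}$, define $z=z(x)\in\mathcal Z^n$ by $z_t^{a,w}:=x^a_{\sigma_w(t)}$. Then $\pi(z)=x$. For $z'=z(x')$, a change of summation index gives
$$\sum_tz_t^{a,uv}z_t'^{b,v}=\sum_tz_t^{a,u}z_t'^{b,e}$$
whenever $u,v,uv\in W$. Hence $\psi_0(z,z')=\psi_1(z,z')=0$ for all $x,x'$.

Let $x$ be uniform. Two different columns of $x$ agree up to sign with probability $2^{1-d}$. So $\mathrm{Fix}(z_t)$ equals $\{w:\sigma_w(t)=t\}$ except with probability at most $m2^{1-d}$. For large $n$, the mean of $\frac1n\sum_t\lambda(\mathrm{Fix}(z_t))$ is thus at most $\delta/8$.

By Markov's inequality, this average is at most $\delta/4$ for at least half of all $x$. Let $C$ consist of the corresponding words. Any two of them, equal or not, have $\varphi_0\ge-\delta n/2$, and so $\varphi\ge n$. ∎

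### D. A rigidity lemma

Let $\Omega:=\{\pm1\}^{[d]\times[n]}$, and write $x^a$ for row $a$ of $x\in\Omega$. We use the following terms.

- A map $F:\Omega\to\mathcal Z^n$ is a *section* if $\pi(F(x))=x$ for all $x$.
- A section $L$ is *rigid* if $L^{a,w}(x)=\Pi_{a,w}x^a$ for signed permutation matrices $\Pi_{a,w}$.
- A *coupling* is a random pair $(X,X')$ with both marginals uniform on $\Omega$. It is *diagonal* if the pairs $(X_i,X'_i)$, $i\in[d]\times[n]$, are independent.

Let $\mathrm{dist}(F,\tilde F)$ be the expected fraction of positions $t$ with $F_t(X)\ne\tilde F_t(X)$. For a given coupling, write $\langle\psi\rangle(F,F'):=\frac1n\mathbb E\,\psi(F(X),F'(X'))$. Then
$$|\langle\psi\rangle(F,F')-\langle\psi\rangle(\tilde F,\tilde F')|\le2\|\psi\|\big(\mathrm{dist}(F,\tilde F)+\mathrm{dist}(F',\tilde F')\big).\tag{8}$$

**Lemma 2.** *Let $F_1,F_2,F_3$ be sections and let $\vartheta\ge0$. Suppose that $\langle\psi_0\rangle(F_j,F_{j'})\ge-\vartheta$ for all $j<j'$ and all diagonal couplings. Then some rigid $L$ has $\mathrm{dist}(F_j,L)\le C_*\vartheta$ for $j=1,2,3$.*

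*Proof.* **Step 1: each output bit is close to a signed input bit.** Use the diagonal coupling with $\mathbb EX_iX'_i=-3/4$ for all $i$. Fix an *output* $o=(a,w,t)$, and let $f_j$ be that bit of $F_j$. For $I\subseteq[d]\times[n]$, put
$$e_I:=\sum_{j<j'}\hat f_j(I)\hat f_{j'}(I),\qquad q_I:=\sum_j\hat f_j(I)^2.$$
We have $-q_I/2\le e_I\le q_I$, so $(-3/4)^{|I|}e_I\ge-q_I/2$ whenever $|I|\ne1$. We also have
$$q_I-e_I=\tfrac12\sum_{j<j'}\big(\hat f_j(I)-\hat f_{j'}(I)\big)^2,\qquad\sum_Iq_I=3.$$
Define $\xi_o:=\frac94+\sum_{j<j'}\mathbb Ef_j(X)f_{j'}(X')$. These relations give
$$\xi_o=\frac94+\sum_I\Big(-\frac34\Big)^{|I|}e_I\ \ge\ \frac14\sum_{|I|\ne1}q_I+\frac38\sum_{|I|=1}\sum_{j<j'}\big(\hat f_j(I)-\hat f_{j'}(I)\big)^2.\tag{9}$$

By (9) and Fact 2, there is a function $\chi_o=\pm x_{i(o)}$ with $\mathbb P[f_1\ne\chi_o]\le4c_1\xi_o$. By (9) and Parseval's identity,
$$\mathbb P[f_j\ne f_1]=\tfrac14\|f_j-f_1\|_2^2\le2\xi_o.$$
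Thus each $f_j$ differs from $\chi_o$ with probability at most $c_0\xi_o$. For $w=e$ we take $\chi_o=x^a_t$.

Summing the hypothesis over the three pairs gives $\sum_{o=(a,w,t)}c_{a,w}\xi_o\le3\vartheta n$. The section $\chi$ with bits $\chi_o$ therefore satisfies
$$\mathrm{dist}(F_j,\chi)\le3c_0\vartheta.\tag{10}$$

**Step 2: most input bits are read in the correct pattern.** For an input $i=(b,t)$, let $\ell_i$ be the total weight $c_{a,w}$ of the outputs $o$ with $i(o)=i$. Put $y_i:=\sum_wc_{b,w}-\ell_i$, which is an integer. Then
$$\psi_0(\chi(x),\chi(x'))=\sum_iy_ix_ix'_i.$$
Use the diagonal coupling with $X'_i=-X_i$ when $y_i>0$, and $X'_i=X_i$ otherwise. The hypothesis, (8) and (10) give
$$\sum_i|y_i|\le(1+12c_0\|\psi_0\|)\vartheta n.\tag{11}$$

Suppose that $y_i=0$. Then
$$\ell_i=m\beta^m+b(1+\beta+\dots+\beta^{m-1})<(m+1)\beta^m,$$
so at most $m$ outputs read $i$. Since $md<\beta$, their weights add in base $\beta$ without carries. Comparing digits shows that, for each $w\in W$, the row indices of those outputs with word $w$ sum to $b$. Each of the $m$ words must therefore occur. Hence each occurs exactly once, with row index $b$.

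If $y_i\ne0$, the number of outputs that read $i$ is at most
$$\ell_i/\beta^m\le m+1+|y_i|\le(m+2)|y_i|.$$

For fixed $(a,w)$, the outputs that read inputs with $y_i=0$ thus read distinct entries of row $a$. Complete this partial assignment to a signed permutation matrix $\Pi_{a,w}$, taking the identity for $w=e$. The resulting rigid $L$ differs from $\chi$ in at most $(m+2)\sum_i|y_i|$ outputs. Now (10) and (11) give the claim. ∎

### E. Proof of Lemma 1(b)

Suppose that $C_1,C_2,C_3$ satisfy the size condition and that every pair from two different sets has $\varphi>-n$. Every such pair then has $\varphi_0\ge-\delta n$. We construct an action with loss below $\gamma$.

**Step 1: passing to sections.** For $x\in\Omega$, choose a word of $C_j$ whose image under $\pi$ is nearest to $x$. By Fact 3, the mean Hamming distance is at most $n\sqrt{d\varepsilon}=\delta n$. Overwrite the entries with $w=e$ by $x$, and call the result $F_j(x)$. By (8), the sections $F_j$ satisfy
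$$\langle\varphi_0\rangle(F_j,F_{j'})\ge-\delta_1\tag{12}$$
for all $j<j'$ and every coupling.

**Step 2: passing to a rigid section.** Choose a rigid $L$ that minimizes $\zeta:=\max_j\mathrm{dist}(F_j,L)$. Every term of $\psi_1$ pairs two different rows, so $\langle\psi_1\rangle(L,L)=0$ under every diagonal coupling. For such couplings, (8), (12) and $\lambda\ge0$ give
$$\langle\psi_0\rangle(F_j,F_{j'})\ge-\frac{\delta_1+4\|\psi_1\|\zeta}{8C_*\|\psi_1\|}.$$
Lemma 2 and the minimality of $\zeta$ yield $\zeta\le\delta_1/8+\zeta/2$, so $\zeta\le\delta_1$.

The function $\psi_0(L(x),L(x'))$ vanishes identically. Applying (8) to (12) therefore gives, for every coupling,
$$\langle\psi_1\rangle(L,L)-2\bar\lambda\ge-\delta_2,\qquad\text{where }\ \bar\lambda:=\frac1n\sum_t\mathbb E\,\lambda(\mathrm{Fix}(L_t(X))).\tag{13}$$
Taking $X$ and $X'$ independent shows that $\bar\lambda\le\delta_2$.

**Step 3: the group relations.** For signed permutation matrices, let $\partial$ be the fraction of rows in which they differ. For permutations, let it be the fraction of points at which they differ. In both cases $\partial$ is a metric that is invariant under left and right multiplication.

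Fix $a\le m$ and $b>a$. Set $X'^b:=-\Pi_{a,w_a}X^a$, and draw the other rows of $X'$ independently of $X$ and of each other. Only the terms of $\psi_1$ that pair row $a$ of $X$ with row $b$ of $X'$ can have nonzero mean.

For each $v$, the first product in $\psi'$ has normalized mean $-1$. The second, with its minus sign, contributes at most the fraction of rows common to $\Pi_{a,w_av}$ and $\Pi_{b,v}\Pi_{a,w_a}$. Hence (13) gives
$$\sum_{v\in W:\,w_av\in W}\partial\big(\Pi_{a,w_av},\ \Pi_{b,v}\Pi_{a,w_a}\big)\le\delta_2.\tag{14}$$

Write $\Pi_v:=\Pi_{1,v}$. Taking $a=1$ in (14) gives $\partial(\Pi_v,\Pi_{b,v})\le\delta_2$ for all $b$ and $v$. Taking $b=d$ and using the triangle inequality then gives $\partial(\Pi_{uv},\Pi_v\Pi_u)\le4\delta_2$ whenever $u,v,uv\in W$.

Define permutations $\sigma_w$ by $(\Pi_wy)_t=\pm y_{\sigma_w(t)}$ for $y\in\mathbb R^n$. Then $\sigma_e$ is the identity, and
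$$\partial(\sigma_{uv},\sigma_u\sigma_v)\le4\delta_2\quad\text{whenever }u,v,uv\in W.\tag{15}$$

**Step 4: an action with small loss.** Let $\hat\sigma$ be the action of the free group with $\hat\sigma_s=\sigma_s$ for each generator $s$. Applying (15) to $(s,s^{-1})$ gives $\partial(\sigma_{s^{-1}},\hat\sigma_{s^{-1}})\le4\delta_2$. Since $W$ is closed under prefixes, its words have length less than $m$. Induction on the length gives
$$\partial(\sigma_w,\hat\sigma_w)\le8m\delta_2\quad\text{for all }w\in W.$$

Call a position $t$ *good* if, for all $a$ and $w$, row $t$ of $\Pi_{a,w}$ equals row $t$ of $\Pi_w$ and $\sigma_w(t)=\hat\sigma_w(t)$. The fraction of positions that are not good is at most $(dm+8m^2)\delta_2\le9dm\delta_2$.

At a good position, column $w$ of $L_t(x)$ is column $\hat\sigma_w(t)$ of $x$, up to one overall sign. So $\mathrm{Fix}(L_t(X))=\{w:\hat\sigma_w(t)=t\}$ except with probability at most $m2^{1-d}$. It follows from (7) that
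$$\mathrm{loss}(\hat\sigma)\le\bar\lambda+9dm\delta_2+m2^{1-d}\le11dm\delta_2<\gamma .$$
This contradicts Fact 1, since $\mathsf T$ does not halt. ∎
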